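# One Row Cuts and the Bicriteria Approximability of Nondecreasing, Lower Semicontinuous Piecewise Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vielma, Keha and Nemhauser strengthened an *SOS2* model for lower semicontinuous piecewise linear costs with cuts derived from single rows, and evaluated the cuts computationally. We study what such cuts guarantee. Suppose that the costs are nonnegative and nondecreasing, that the constraints are packing and covering rows with nonnegative coefficients, and that each variable appears in at most $k$ rows. For $0<\varepsilon\le1$ let $\alpha=\sqrt k/\varepsilon$ if $k\le\varepsilon^{-2}$, and $\alpha=(1+\ln(k\varepsilon^2))/\varepsilon^2$ otherwise. We round the *SOS2* relaxation with one explicit family of one row cuts, in randomized polynomial time, to a point that satisfies every covering row, satisfies every packing row within a factor $1+\varepsilon$, and costs $O(\alpha)$ times the LP bound. For every $k\ge3$ and every $\varepsilon$, no polynomial time algorithm improves this ratio by more than an absolute constant factor unless P = NP. For classical transportation problems, where $k=2$, we show that the worst case gap left by all one row cuts is $\Theta(1/\varepsilon)$, and that for every $\delta>0$ the ratio $\varepsilon^{-1/2+\delta}$ is NP-hard for arbitrarily small $\varepsilon$.

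*Key words:* Piecewise Linear Optimization, Valid Inequalities, Fixed Charge Transportation, Approximation Algorithms, Discrepancy

## 1 Introduction

This paper concerns the problem

$$
\begin{aligned}
\min\ & \sum_{j\in N} f_j(x_j)\\
s.t.\ & \sum_{j\in N} g_{ij}x_j\le b_i && \forall\, i\in I^{\le} &&(1)\\
& \sum_{j\in N} g_{ij}x_j\ge b_i && \forall\, i\in I^{\ge} &&(2)\\
& 0\le x_j\le u_j && \forall\, j\in N &&(3)
\end{aligned}
$$

with rational data, $g_{ij}\ge0$ and $b_i>0$. Each $f_j$ is nonnegative, nondecreasing, piecewise linear and lower semicontinuous, so fixed charges and other upward jumps are allowed. We call (1) the *packing rows* and (2) the *covering rows*, and we assume that each variable appears in at most $k$ of them. Transportation problems have $k=2$. *Solid* transportation problems, in which each shipment also uses a conveyance of limited capacity, have $k=3$.

Vielma, Keha and Nemhauser [21], building on [9], model lower semicontinuous costs with *SOS2* constraints and add cuts that are valid for one row relaxations. In their experiments the cuts saved much more time on problems that split into single rows than on transportation problems. This raises two questions. What do one row cuts guarantee when the rows interact? Could any other efficient method guarantee more?

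Without some tolerance no constant guarantee is possible unless P = NP, even for fixed charge transportation [4]. For $\varepsilon\in(0,1]$ we therefore call $x$ *$\varepsilon$-feasible* if it satisfies (2) and (3), and satisfies (1) with $b_i$ replaced by $(1+\varepsilon)b_i$. An algorithm has *ratio* $r$ if, on every feasible instance, it returns an $\varepsilon$-feasible point of cost at most $r$ times the optimal value of the original problem. Let

$$
\alpha(k,\varepsilon)=\begin{cases}\sqrt k/\varepsilon & \text{if } k\le\varepsilon^{-2},\\[2pt] (1+\ln(k\varepsilon^2))/\varepsilon^2 & \text{if } k>\varepsilon^{-2}.\end{cases}
$$

We show that a family of one row cuts extending the fixed charge cover cuts of [21] yields ratio $O(\alpha(k,\varepsilon))$. We also show that, for every $k\ge3$ and every $\varepsilon$, a ratio of $c\,\alpha(k,\varepsilon)$ is NP-hard, where $c>0$ is an absolute constant. In this range, then, no efficient use of multi-row cuts, other formulations or branching can improve the worst case guarantee of one row cuts by more than a constant factor. For $k=2$ we determine the strength of one row cuts, but our hardness bound does not match it.

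The closest earlier result that we know is due to Chen, Li and Liang [4]. They obtain ratio $O(1/\varepsilon)$ for transportation with fixed plus linear costs, when demands may be violated by a factor $1\pm\varepsilon$. For integer programs with linear costs and $m$ covering rows, Kolliopoulos and Young [12] obtain ratio $O(\log m/\varepsilon^2)$ with a multiplicative and an additive violation of the packing rows. Our rounding step is a weighted, column sparse relative of the approximate Carathéodory bounds of Reis and Rothvoss [18]. For constant $\varepsilon$ our lower bound reduces to Trevisan's bound for set cover [20].

Section 2 recalls the *SOS2* model and gives the cuts. Section 3 proves a sparsification theorem, which Section 4 uses to round the relaxation. Section 5 contains the matching lower bound, and Section 6 treats the case $k=2$.

## 2 *SOS2* model and cover inequalities

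In this section we recall the model of [21] and state the inequalities that we add to it. By reducing $u_j$ if necessary, we assume that $g_{ij}u_j\le b_i$ for every packing row.

Let $0=d_j^0<\dots<d_j^T=u_j$ be the break points of $f_j$, where $T$ may depend on $j$. Let $\underline c_j^p=f_j(d_j^p)$, which under our assumptions is also the limit from the left, and let $\overline c_j^p$ be the limit from the right. For each $j$ the model has nonnegative weights $(\underline\lambda_j^0,\overline\lambda_j^0,\dots,\underline\lambda_j^{T-1},\overline\lambda_j^{T-1},\underline\lambda_j^T)$ that sum to one. They are required to be *SOS2*, which means that only two consecutive ones may be positive.

We group the weights by segment. Let $y_j^0=\underline\lambda_j^0$, $x_j^0=0$, $F_j^0=\underline c_j^0\underline\lambda_j^0$, and for $p\ge1$ let

$$
y_j^p=\overline\lambda_j^{p-1}+\underline\lambda_j^p,\qquad
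x_j^p=d_j^{p-1}\overline\lambda_j^{p-1}+d_j^p\underline\lambda_j^p,\qquad
F_j^p=\overline c_j^{p-1}\overline\lambda_j^{p-1}+\underline c_j^p\underline\lambda_j^p .
$$

The model minimizes $F(\lambda)=\sum_{j,p}F_j^p$ subject to (1) and (2), with $x_j=\sum_p x_j^p$. A *one row relaxation* keeps only one of the rows (1)–(2).

**Proposition 1** *Consider a covering row $\sum_j g_jx_j\ge b$. For each $j$ choose a break point $a_j=d_j^{p_j}$, and suppose that $\rho=b-\sum_j g_ja_j>0$. Then*

$$
\sum_{j\in N}\ \sum_{p>p_j}\min\{\rho\,y_j^p,\ g_j(x_j^p-a_jy_j^p)\}\ \ge\ \rho \tag{4}
$$

*is valid for the convex hull of the corresponding one row relaxation.*

**PROOF.** The left side is concave in $\lambda$. Every *SOS2* point is a convex combination of points with the same $x$ in which, for each $j$, some $y_j^p$ equals one. At such a point the left side is $\sum_j\min\{\rho,g_j(x_j-a_j)^+\}$. This is at least $\rho$ because $\sum_j g_j(x_j-a_j)^+\ge\rho$. ∎

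Condition (4) stands for the linear inequalities obtained by selecting one term from each minimum. The fixed charge cover cuts of [21, Theorem 2] are among them. They are also the *SOS2* form of the knapsack cover and flow cover inequalities used in [2,3,7].

We write $z_{LP}$ for the optimal value after dropping the *SOS2* condition and adding all inequalities (4). It is a lower bound on the optimal value of (1)–(3).

## 3 Sparsifying a fractional solution

In this section we replace a nonnegative vector by one whose support is cheap and whose row sums are almost the same. Like Reis and Rothvoss [17], we repeatedly multiply coordinates by $1+\chi_j$, where $\chi$ is a partial coloring in the sense of Spencer [19].

A usual partial coloring removes a constant fraction of the coordinates, whereas we must remove a constant fraction of their cost. A full coloring would do this, but full colorings with the error that we need are the subject of the Beck–Fiala conjecture [1]. Lemma 2 avoids them.

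### 3.1 Weighted Partial Colorings

We start with a version of the random walk of Lovett and Meka [13] that keeps track of every subset of the coordinates.

**Lemma 1** *Let $v_1,\dots,v_m\in\mathbb Q^n$ be nonzero and let $\tau_1,\dots,\tau_m\ge0$ be rational. Let*

$$
\Lambda=|\{i:\tau_i=0\}|+\sum_{i:\tau_i>0}2\exp\left(-\tau_i^2/(4\|v_i\|_2^2)\right).
$$

*In polynomial time we can sample $\chi\in[-1,1]^n$ such that $|v_i^\top\chi|\le\tau_i$ for all $i$ and, for every $J\subseteq\{1,\dots,n\}$,*

$$
\mathbb E\,|\{j\in J:\chi_j=-1\}|\ \ge\ |J|/4-\Lambda/2-1/32 .
$$

**PROOF.** Let $\mathcal P=\{\chi\in[-1,1]^n:|v_i^\top\chi|\le\tau_i\ \forall i\}$ and $\eta=1/(4n)$. Start at $\chi=0$ and perform the following step $2/\eta^2$ times. Let $P$ be the orthogonal projection onto the subspace orthogonal to the normals of all constraints of $\mathcal P$ that are tight at $\chi$. Draw $s\in\{-1,1\}^n$ uniformly, let $\eta'\le\eta$ be the largest number such that both points $\chi\pm\eta'Ps$ lie in $\mathcal P$, and move to $\chi+\eta'Ps$.

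Tight constraints remain tight. Since $\eta'$ is the same for $s$ and $-s$, the walk is a martingale. If $\eta'<\eta$, then one of $s$ and $-s$ makes the rank of $P$ drop. Hence the expected number of steps with $\eta'<\eta$ is at most $2n$.

For any $v$ and real $t$, conditionally on the past,

$$
\mathbb E\exp(t\eta'v^\top Ps)\le\mathbb E\cosh(t\eta\,v^\top Ps)\le\exp(t^2\eta^2\|v\|_2^2/2).
$$

The final point therefore satisfies $\mathbb E\exp(tv^\top\chi)\le\exp(t^2\|v\|_2^2)$. By Markov's inequality, the expected number of indices $i$ with $|v_i^\top\chi|=\tau_i$ at the end is at most $\Lambda$.

Let $X$ be the number of $j\in J$ with $|\chi_j|=1$ at the end. In each step the conditional expectation of $\|(Ps)_J\|_2^2$ is $\sum_{j\in J}P_{jj}$. This is at least the dimension of $\operatorname{range}(P)\cap\mathbb R^J$, whose expectation is at least $|J|-\mathbb EX-\Lambda$. Using $\|Ps\|_2^2\le n$ for the shortened steps, we get

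$$
|J|\ \ge\ \mathbb E\|\chi_J\|_2^2\ \ge\ 2(|J|-\mathbb EX-\Lambda)-2n^2\eta^2 .
$$

So $\mathbb EX\ge|J|/2-\Lambda-1/16$. The claim follows because $\chi$ and $-\chi$ have the same distribution. Each step is an affine map with rational coefficients of polynomial size, so the numbers stay of polynomial size. ∎

**Lemma 2** *Let $B\in[0,1]^{m\times n}$ have at most $k$ nonzeros in each column and row sums at most $R$, where $R\ge1$. Let $w,v\in\mathbb Q_+^n$ and $h=\min\{k,R\}$. In polynomial time we can sample $\chi\in[-1,1]^n$ such that*

$$
v^\top\chi\le0,\qquad \|B\chi\|_\infty\le C_1\sqrt{h\ln(3k/h)},\qquad \mathbb E\sum_{j:\chi_j=-1}w_j\ge\frac18\sum_jw_j,
$$

*where $C_1\ge1$ is an absolute constant.*

**PROOF.** Order the columns so that $w_1\ge\dots\ge w_n$, and set $\chi_j=-1$ for $j\le16$. Let $\beta=\lceil2k/h\rceil$, so that $2\le\beta\le3k/h$. Let $n_q=16\beta^q$ and split the remaining columns into blocks $J_q=\{j\le n:n_{q-1}<j\le n_q\}$, $q\ge1$.

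Let $r_{iq}=\sum_{j\in J_q}B_{ij}^2$ and $H=100h$. Then $r_{iq}\le R$ and

$$
\sum_i r_{iq}\le kn_q\le\beta^2h\,n_{q-1}/2 .
$$

We say that row $i$ is *heavy* in block $q$ if $r_{iq}>H$. This can only happen when $h=k$ and $\beta=2$, so at most $n_{q-1}/50$ rows are heavy. For an integer $s\ge1$, row $i$ has *level* $s$ in block $q$ if $4^{-s}H<r_{iq}\le4^{1-s}H$. At most $\beta^24^sn_{q-1}/200$ rows have level $s$.

We say that row $i$ is *retired* in block $q$ if, for some $s$, it has level $s$ in a block $q'\le q-(3s+2)$. The number of retired rows is at most

$$
\sum_{s\ge1}\ \sum_{l\ge3s+2}\frac{\beta^24^s\beta^{-l}n_{q-1}}{200}\ \le\ \frac{n_{q-1}}{100}\sum_{s\ge1}4^s\beta^{-3s}\ \le\ \frac{n_{q-1}}{100}.
$$

We apply Lemma 1 to each block separately, using the nonzero restrictions to $J_q$ of $v$ and of the rows of $B$. We give threshold zero to $v$, to the heavy rows and to the retired rows. Any other row of level $s$ gets a rational threshold $\tau(s)$ between one and two times

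$$
2^{2-s}\sqrt{H(2\ln\beta+s\ln8)} .
$$

Such a row contributes at most $2\beta^{-2}8^{-s}$ to $\Lambda$, so these rows together contribute at most $n_{q-1}/100$. Thus $\Lambda\le n_{q-1}/25+1$. Since $n_{q-1}\ge16$, every $J\subseteq J_q$ satisfies

$$
\mathbb E\,|\{j\in J:\chi_j=-1\}|\ \ge\ |J|/4-n_{q-1}/16. \tag{5}
$$

A complete block has $|J_q|\ge n_{q-1}$, so (5) gives at least $3|J_q|/16$ for it. Hence, for $n_{q-1}<l\le n_q$, the expected number of $j\le l$ with $\chi_j=-1$ is at least

$$
3n_{q-1}/16+(l-n_{q-1})/4-n_{q-1}/16\ \ge\ l/8 .
$$

The vector $w$ is a nonnegative combination of indicator vectors of such prefixes, which proves the third claim. The first holds because each block contributes zero to $v^\top\chi$ and $v\ge0$.

For the second claim fix a row and a level $s$. The row is retired $3s+2$ blocks after the first block in which it has level $s$. So it receives the threshold $\tau(s)$ at most $3s+2$ times, and its total error is at most

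$$
16+\sum_{s\ge1}(3s+2)\tau(s)=O(\sqrt{h\ln\beta}).
$$

Finally, to keep numbers short when the lemma is iterated, we round each $\chi_j$ down to a multiple of $1/\lceil R\rceil$. This preserves the first and third claims and adds at most one to the error. ∎

### 3.2 The Sparsification Theorem

**Theorem 1** *Let $A\in[0,1]^{m\times n}$ have at most $k$ nonzeros in each column, and let $y,c\in\mathbb Q^n_+$ with $Ay\le\mathbf 1$. For $\varepsilon\in(0,1]$ we can find, in expected polynomial time, a vector $z\ge0$ such that*

$$
\|A(z-y)\|_\infty\le\varepsilon\qquad\text{and}\qquad\sum_{j:z_j>0}c_j\le O(\alpha(k,\varepsilon))\,c^\top y .
$$

**PROOF.** Start with $z=y$. In a *round at scale* $\sigma\le1$ we apply Lemma 2 to the coordinates with $0<z_j\le\sigma$, taking

$$
B_{ij}=A_{ij}z_j/\sigma,\qquad w_j=c_j,\qquad v_j=c_jz_j,
$$

and replace each of these $z_j$ by $(1+\chi_j)z_j$. This never increases $c^\top z$. As long as $Az\le2\cdot\mathbf 1$ we may take $R=2/\sigma$, and then each entry of $Az$ changes by at most

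$$
e(\sigma)=C_1\sigma\sqrt{h\ln(3k/h)},\qquad h=\min\{k,2/\sigma\}.
$$

Both $\sigma h$ and $k/h$ are nondecreasing in $\sigma$, and hence so is $e(\sigma)/\sqrt\sigma$.

We claim that $e(\sigma)\le2C_1\varepsilon$ for $\sigma=1/\alpha$, where $\alpha=\alpha(k,\varepsilon)$. If $k\le\varepsilon^{-2}$, then $h=k$ and $e(\sigma)=C_1\varepsilon\sqrt{\ln3}$. Otherwise $\sigma h\le2$ and $k/h\le k\varepsilon^2$, so $e(\sigma)^2\le2C_1^2\sigma\ln(3k\varepsilon^2)\le4C_1^2\varepsilon^2$.

Choose a rational $\sigma^*$ between one half and one times $(64C_1)^{-2}/\alpha$, so that $e(\sigma^*)\le\varepsilon/32$. Let $\sigma_r=(15/16)^{t-r}\sigma^*$, where $t$ is large enough that $\sigma_0$ is at most every positive $y_j$. Perform rounds at scales $\sigma_0,\dots,\sigma_{t-1}$. The accumulated error is at most

$$
e(\sigma^*)\sum_{l\ge1}(15/16)^{l/2}\le\varepsilon .
$$

In particular, $Az\le2\cdot\mathbf 1$ holds throughout.

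Let $S_r$ be the cost of the support of $z$ after $r$ rounds, so that $S_0\le c^\top y/\sigma_0$. At that moment the coordinates larger than $\sigma_r$ have total cost at most $c^\top y/\sigma_r$. Lemma 2 therefore gives

$$
\mathbb ES_{r+1}\le\frac78\,\mathbb ES_r+\frac{c^\top y}{8\sigma_r}.
$$

By induction $\mathbb ES_r\le2c^\top y/\sigma_r$. Thus $S_t\le4c^\top y/\sigma^*$ with probability at least $1/2$, and we repeat the procedure until this happens. ∎

## 4 Rounding the *SOS2* relaxation

In this section we turn a point of the relaxation into an $\varepsilon$-feasible solution. Sparsification leaves a small deficit in the covering rows. We cannot repair it by scaling up every variable, because a variable might cross a jump of its cost function. Inequality (4) shows that it suffices to scale up the parts that can safely grow.

**Theorem 2** *For every feasible instance of (1)–(3) and every rational $\varepsilon\in(0,1]$ we can find, in expected polynomial time, an $\varepsilon$-feasible point of cost at most $C\,\alpha(k,\varepsilon)\,z_{LP}$, where $C$ is an absolute constant.*

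**PROOF.** Let $\delta=\varepsilon/4$ and $s=1/(1-\delta)$. Let $\lambda$ be a point of the relaxation. For $y_j^p>0$ let $m_j^p=x_j^p/y_j^p$ and $c_j^p=F_j^p/y_j^p$. Then $m_j^p$ lies in segment $p$ and $f_j(m_j^p)\le c_j^p$.

Let $q_j$ be the largest break point such that the weights at break points greater than or equal to $q_j$ sum to at least $1/4$. Since $f_j$ is nonnegative and nondecreasing,

$$
\sum_jf_j(q_j)\le4F(\lambda). \tag{6}
$$

We call $(j,p)$ an *item* if $y_j^p>0$ and $e_j^p=m_j^p-q_j>0$. With $\xi_j=\sum_py_j^p\min\{m_j^p,q_j\}$, the value of variable $j$ in the relaxation is $\xi_j+\sum_p y_j^pe_j^p$, where the sum is over its items.

We assign a *cap* $\ell_j^p$ to each item. If segment $p$ starts at $q_j$, let $\ell_j^p=\min\{d_j^p,\,q_j+4e_j^p\}$. Otherwise let $\ell_j^p=m_j^p$. In the first case $f_j$ is affine, nonnegative and nondecreasing on $(q_j,d_j^p]$, so in both cases

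$$
f_j(\ell_j^p)\le4c_j^p. \tag{7}
$$

Let $\kappa_j^p=e_j^p/(\ell_j^p-q_j)\in(0,1]$. In the first case $\kappa_j^py_j^p=\max\{y_j^p/4,\underline\lambda_j^p\}$, and otherwise $\kappa_j^p=1$. The weights at break points greater than $q_j$ sum to less than $1/4$, and so $\sum_p\kappa_j^py_j^p\le1/2$.

Now let $N'=\{j:s\xi_j\ge q_j\}$. Put $a_j=q_j$ for $j\in N'$ and $a_j=0$ otherwise. For each covering row with $\rho_i=b_i-\sum_jg_{ij}a_j>0$ let

$$
V_i=\sum_{j\notin N'}g_{ij}\xi_j,\qquad W_i=\sum_{\text{items}}y_j^p\min\{\rho_i,g_{ij}e_j^p\}.
$$

For $j\notin N'$ we use $\min\{\rho,gm\}\le g\min\{m,q\}+\min\{\rho,g(m-q)^+\}$. Inequality (4) for these break points $a_j$ then gives

$$
V_i+W_i\ge\rho_i. \tag{8}
$$

We form a matrix $A$ with one column for each item and the following rows:

- for each packing row, the entries $g_{ij}e_j^p/b_i$;
- for each covering row with $\rho_i>0$, the entries $\min\{\rho_i,g_{ij}e_j^p\}/\max\{\rho_i,W_i\}$;
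- for each $j$, the entries $\kappa_j^p$ on the items of $j$.

All entries lie in $[0,1]$, each column has at most $k+1$ nonzeros, and $Ay\le\mathbf 1$. Let $z$ be given by Theorem 1 with accuracy $\delta$ and costs $c_j^p$, and define

$$
\hat x_j=\min\{q_j,s\xi_j\}+s\sum_pz_j^pe_j^p .
$$

For a packing row we have $\sum_jg_{ij}\hat x_j\le s(1+\delta)b_i\le(1+\varepsilon)b_i$.

A covering row with $\rho_i\le0$ holds because $\hat x_j\ge a_j$. If $\rho_i>0$, let $W_i'$ be $W_i$ with $y$ replaced by $z$. Then $W_i'\ge W_i-\delta\max\{\rho_i,W_i\}$, which together with (8) gives $V_i+W_i'\ge(1-\delta)\rho_i$. Hence

$$
\sum_jg_{ij}\hat x_j\ \ge\ \sum_jg_{ij}a_j+s(V_i+W_i')\ \ge\ b_i .
$$

The last group of rows gives $s\sum_pz_j^p\kappa_j^p\le s(1/2+\delta)\le1$. Since $\hat x_j\le q_j+\sum_p sz_j^p\kappa_j^p(\ell_j^p-q_j)$, the value $\hat x_j$ is at most the largest of $q_j$ and the caps of the items with $z_j^p>0$. In particular $\hat x_j\le u_j$. By (6), (7) and $\alpha(k+1,\varepsilon/4)\le16\,\alpha(k,\varepsilon)$,

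$$
\sum_jf_j(\hat x_j)\le4F(\lambda)+4\sum_{z_j^p>0}c_j^p=O(\alpha(k,\varepsilon))\,F(\lambda).
$$

It remains to find $\lambda$, and here we follow Carr et al. [3]. The argument used (4) for just one choice of break points, which is easily computed from $\lambda$. Run the ellipsoid method [8] on the relaxation with the additional constraint $F(\lambda)\le Z$. At each trial point check the explicit constraints, and check (4) for this choice only. A violation gives a separating inequality, and a point with no violation can be rounded. If no such point is found, then $z_{LP}>Z$. Binary search on $Z$ gives a point that can be rounded and has $F(\lambda)\le2z_{LP}$. ∎

## 5 A matching lower bound

In this section we show that Theorem 2 is optimal up to a constant factor for $k\ge3$. We first give a hard labeling problem with $K$ labels, in which small overlap persists even if each vertex may use a constant fraction of the labels. We then show that rows with tolerance $\varepsilon$ can compare vectors with $K=\Omega(\alpha(k,\varepsilon))$ coordinates in the $\ell_1$ norm.

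### 5.1 A Labeling Problem

A *unique game* with $K$ labels is a multigraph with a bijection $\pi_e$ from the labels of $u$ to those of $v$ for every edge $e=(u,v)$. A labeling satisfies $e$ if $\pi_e$ maps the label of $u$ to the label of $v$. The *value* of the game is the largest fraction of edges that can be satisfied.

We use the following consequence of the 2-to-2 Games Theorem [6,11]. For every $\eta>0$ there is a $Q$ such that it is NP-hard to distinguish unique games with $Q$ labels and value at least $1/3$ from those with value at most $\eta$. We combine it with the noise test of Khot, Kindler, Mossel and O'Donnell [10].

**Lemma 3** *Let $\gamma=1/100$ and $\theta=(\gamma/2)^8/4$. For every $K\ge2$ it is NP-hard to distinguish the following cases for a unique game with $K$ labels.*

*(Y) The value is at least $\gamma/3$.*

*(N) Whenever the vectors $\mu_u\in\mathbb R_+^K$ have $\|\mu_u\|_1\le1$ and at most $\theta K$ positive entries each, the average over the edges $e=(u,v)$ of $\sum_a\min\{\mu_u(a),\mu_v(\pi_e(a))\}$ is at most $4\gamma^2$.*

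**PROOF.** Start from a game with $Q$ labels, bijections $\sigma_e$ and $\eta=\gamma/K^2$. The new vertices are the pairs $(v,O)$, where $v$ is an old vertex and $O$ is an orbit of $\mathbb Z_K^Q$ under addition of constant vectors. The labels of $(v,O)$ are the $K$ points of $O$.

A new edge is generated as follows. Choose an old edge $e=(v,v')$ and $x\in\mathbb Z_K^Q$ uniformly. Independently for each $i$, let $x'_{\sigma_e(i)}=x_i$ with probability $\gamma$, and choose it uniformly otherwise. Join $(v,[x])$ to $(v',[x'])$ with the bijection $x+a\mathbf 1\mapsto x'+a\mathbf 1$. Since $K$ and $Q$ are constants, this distribution is represented by a multigraph of polynomial size.

Given an old labeling $i(\cdot)$, label $(v,O)$ with the point of $O$ whose coordinate $i(v)$ is zero. A new edge is satisfied whenever its old edge is satisfied and coordinate $i(v)$ is copied. So old value at least $1/3$ implies (Y).

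Suppose that the old value is at most $\eta$, and take vectors as in (N). Let $g_v(x)=(K\mu_{(v,[x])}(x))^{1/2}$. Under the uniform measure, $\|g_v\|_2\le1$ and the support of $g_v$ has measure at most $\theta$. The distribution of $(x,x')$ is invariant under a common shift, so the average in (N) is at most $\mathbb E\,g_v(x)g_{v'}(x')$.

We use the orthogonal (Efron–Stein) decomposition, in which the noise multiplies the part of degree $t$ by $\gamma^t$ [15, Chapter 8]. Let $g_{v,i}$ be the part of degree one that depends on coordinate $i$. Since $\mathbb Eg_v\le\sqrt\theta$, for a fixed old edge we get

$$
\mathbb E\,g_v(x)g_{v'}(x')\le\theta+\gamma\sum_i\|g_{v,i}\|_2\,\|g_{v',\sigma_e(i)}\|_2+\gamma^2. \tag{9}
$$

Call $i$ *influential* at $v$ if $\|g_{v,i}\|_2^2>1/K$. There are at most $K$ such indices. Every other part has $\|g_{v,i}\|_\infty^2\le K\|g_{v,i}\|_2^2\le1$. These parts are independent with mean zero, so their sum $G$ has $\mathbb EG^4\le3+1$. Hölder's inequality gives

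$$
\|G\|_2^2=\mathbb E\,g_vG\le\|g_v\|_2\,\theta^{1/4}\,\|G\|_4\le(4\theta)^{1/4}=(\gamma/2)^2 .
$$

The sum in (9) is therefore at most $\gamma$, unless $\sigma_e$ maps an influential index to an influential index. In that case it is at most one. Labeling each old vertex with a random influential index shows that this case occurs for at most a fraction $\eta K^2=\gamma$ of the old edges. The average of (9) is thus at most $\theta+2\gamma^2+\gamma^2\le4\gamma^2$. ∎

### 5.2 Comparing Vectors With Few Rows

Take a game from Lemma 3 with edge set $E$. We call the $2|E|$ ends of its edges *ports*, and the ports at one vertex a *cloud*. As in [16], we place on each cloud a multigraph of degree at most $D$ in which every set of at most half the ports is left by at least as many edges as it has ports. Such graphs can be constructed in polynomial time with an absolute constant $D$ [5]. We call their edges *cloud links* and the edges of $E$ *game links*.

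Each port $h$ gets a vector of variables $\nu_h\in[0,1]^K$, and each positive coordinate of $\nu_h$ costs one. Each link $l$ gets a vector $w_l\in[0,1]^K$ with no cost. The rows are

$$
\begin{aligned}
&\textstyle\sum_a\nu_h(a)\le1 &&\text{for every port } h, &&(10)\\
&\textstyle\sum_aw_l(a)\ge1 &&\text{for every cloud link } l, &&(11)\\
&\textstyle\sum_{l\in E}\sum_aw_l(a)\ge\gamma|E|/3. && &&(12)
\end{aligned}
$$

For an end $h$ of $l$ we write $w_l^h$ for $w_l$ indexed by the labels at $h$. The labels at the two ends of a game link are identified through its bijection. Let $\zeta=\gamma^2/(2+6D)$.

**Lemma 4** *There are absolute constants $\varepsilon_0\in(0,\zeta]$ and $c_0>0$ with the following property. For all $k\ge3$ and $\varepsilon\le\varepsilon_0$ there is a $K\ge\max\{2,c_0\alpha(k,\varepsilon)\}$ for which we can add variables with no cost and rows with 0-1 coefficients so that every variable appears in at most $k$ rows, and*

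*(a) the new rows can be satisfied if every $\nu_h$ is a unit vector and $w_l^h\le\nu_h$ at every end of every link;*

*(b) every $\varepsilon$-feasible point has $\|(w_l^h-\nu_h)^+\|_1\le\zeta$ at every end of every link.*

**PROOF.** We give two constructions. The first is used when $k$ is below an absolute constant. For a port $h$ with links $l_1,\dots,l_s$ and a label $a$, let $t_1=\nu_h(a)$ and introduce variables $t_2,\dots,t_s,r_1,\dots,r_s\in[0,1]$ with

$$
t_i+r_i\ge1,\qquad r_i+w_{l_i}^h(a)\le1,\qquad r_i+t_{i+1}\le1, \tag{13}
$$

where the last row is omitted for $i=s$. Every variable appears in at most three rows. For (a) take $t_i=\nu_h(a)$ and $r_i=1-t_i$. An $\varepsilon$-feasible point has $w_{l_i}^h(a)\le\nu_h(a)+(D+1)\varepsilon$. So (b) holds with $K=\lfloor\zeta/((D+1)\varepsilon)\rfloor$, which is $\Omega(\alpha(k,\varepsilon))$ for bounded $k$.

The second construction uses a standard fact of Kashin type. For every $M$ there are $O(M)$ vectors $\phi\in\{-1,1\}^M$ such that, for all $z\in\mathbb R^M$, the average $\Phi(z)$ of $|\phi^\top z|$ is at least $\|z\|_2/4$. Indeed, for a unit vector $z$ and a uniform $\phi$, the variable $|\phi^\top z|$ is subgaussian with mean in $[1/2,1]$. With positive probability, $O(M)$ samples therefore give $\Phi\in[0.4,1.1]$ on a $1/10$-net of the sphere of size at most $21^M$. Since $\Phi$ is a seminorm, it is then at most $1.25$ and at least $0.4-0.125$ on the whole sphere.

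For $L\ge1$ let $\mathcal T$ consist of the $O(M2^L)$ vectors $(\pm\phi,\dots,\pm\phi)\in\{-1,1\}^{ML}$. For $z=(z_1,\dots,z_L)\in\mathbb R^{ML}$,

$$
\max_{\psi\in\mathcal T}\psi^\top z\ \ge\ \sum_{i=1}^L\Phi(z_i)\ \ge\ \frac{\|z\|_1}{4\sqrt M}. \tag{14}
$$

Let $K=WML$ and split the labels into $W$ groups of size $ML$. For each end of each link write $\nu=\nu_h$ and $w=w_l^h$, and introduce a vector $w'\in[0,1]^K$ and a variable $r_B\in[0,1]$ for each group $B$. Writing $\nu(S)$ for $\sum_{a\in S}\nu(a)$, we add the rows

$$
\nu(B)+r_B\ge1,\qquad (w+w')(B)+r_B\ge1,\qquad (w+w')(S)+\nu(B\setminus S)+r_B\le1,
$$

where $S\subseteq B$ ranges over the sets of positive coordinates of the vectors in $\mathcal T$. Each variable appears in at most $C_2M2^L$ rows, for an absolute constant $C_2\ge2$.

For (a) take $w'=\nu-w$ and $r_B=1-\nu(B)$. For (b) let $z=w+w'-\nu$. Subtracting each covering row from the relaxed packing row gives $z(S)\le\varepsilon$ and $-z(B\setminus S)\le\varepsilon$. By (14),

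$$
\|(w-\nu)^+\|_1\le\|z\|_1\le8\varepsilon W\sqrt M .
$$

Let $k'=k/C_2$ and $\varepsilon'=8\varepsilon/\zeta$. We use this construction when $k'\ge2$, and choose $\varepsilon_0$ so that $\varepsilon'\le1/2$ and the first construction has $K\ge2$. Take

$$
M=\lfloor\min\{k'/2,\ 1/\varepsilon'^2\}\rfloor,\qquad L=\lfloor\log_2(k'/M)\rfloor,\qquad W=\lfloor1/(\varepsilon'\sqrt M)\rfloor .
$$

These are positive integers with $K\ge2$, $C_2M2^L\le k$ and $8\varepsilon W\sqrt M\le\zeta$. If $k'\varepsilon'^2\le2$, then $K\ge\sqrt{k'}/(4\varepsilon')$, which suffices because $\alpha(k,\varepsilon)\le2\sqrt k/\varepsilon$ always holds. Otherwise $K\ge\log_2(k'\varepsilon'^2)/(4\varepsilon'^2)$. This is again $\Omega(\alpha(k,\varepsilon))$, because $k'\varepsilon'^2$ exceeds two and is a constant multiple of $k\varepsilon^2$. ∎

### 5.3 The Lower Bound

**Theorem 3** *There is an absolute constant $c>0$ such that, for every fixed $k\ge3$ and $\varepsilon\in(0,1]$, no polynomial time algorithm has ratio $c\,\alpha(k,\varepsilon)$ unless P = NP. This holds even if all $g_{ij}\in\{0,1\}$ and all costs are pure fixed charges. For $k=3$ it holds for solid transportation problems in which some routes are forbidden.*

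**PROOF.** Suppose first that $\varepsilon>\varepsilon_0$, so that $\alpha(k,\varepsilon)=O(\log k)$. Set cover with sets of size at most $k$ is an instance without packing rows, and it is NP-hard to approximate within $\ln k-O(\ln\ln k)$ [20]. This settles large $k$. For bounded $k$ we choose $c$ so that $c\,\alpha(k,\varepsilon)<1$. Such a ratio is impossible already for one variable with a fixed charge and the row $x\ge1$.

Now let $\varepsilon\le\varepsilon_0$ and consider (10)–(12) together with the rows of Lemma 4. In case (Y), let $\nu_h$ be the unit vector of the label at $h$. Let $w_l$ be the common unit vector of its ends if $l$ is a cloud link or a satisfied game link, and zero otherwise. By (a) this extends to a feasible point of cost $2|E|$.

In case (N), suppose that an $\varepsilon$-feasible point has cost at most $2|E|\theta'K$, where $\theta'=\theta\gamma^2/16$. For an end $h$ of a cloud link $l$, (b), (10) and (11) give

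$$
\|\nu_h-w_l\|_1=2\|(w_l-\nu_h)^+\|_1+\|\nu_h\|_1-\|w_l\|_1\le2\zeta+\varepsilon\le3\zeta .
$$

So the vectors at the two ends of a cloud link are at distance at most $6\zeta$.

Let $\mu_u$ be a coordinatewise median of the vectors in the cloud of $u$. For a label $a$ and a threshold $t\ne\mu_u(a)$, the ports whose values $\nu_h(a)$ lie on the other side of $t$ from $\mu_u(a)$ form at most half the cloud. Applying expansion to this set and integrating over $t$ gives

$$
\sum_h\|\nu_h-\mu_u\|_1\le\sum_{(h,h')}\|\nu_h-\nu_{h'}\|_1,
$$

where the sums run over the ports and links of the cloud. The average of $\|\nu_h-\mu_u\|_1$ over the ports is therefore at most $3D\zeta$. By (b) and (12),

$$
\frac\gamma3\ \le\ \frac1{|E|}\sum_{e=(u,v)}\sum_a\min\{\mu_u(a),\mu_v(\pi_e(a))\}+(2+6D)\zeta. \tag{15}
$$

At least half the values $\nu_h(a)$ in a cloud are at least $\mu_u(a)$. Hence $\|\mu_u\|_1\le2(1+\varepsilon)\le4$, and the support of $\mu_u$ is at most twice the average support in its cloud. By the cost bound, at most a fraction $2\theta'/\theta$ of the ports belong to vertices where $\mu_u$ has more than $\theta K$ positive entries.

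Replacing those vectors by zero affects at most a fraction $4\theta'/\theta$ of the edges, and so lowers the average in (15) by at most $16\theta'/\theta=\gamma^2$. Applying (N) to the remaining vectors $\mu_u/4$ yields $\gamma/3\le18\gamma^2$, which is false. An algorithm with ratio $c_0\theta'\alpha(k,\varepsilon)\le\theta'K$ would thus distinguish (Y) from (N).

For $k=3$ we used the rows (13), where every variable lies in exactly one covering row. Regard the covering rows as sinks and the rows (10) as sources, and orient each link. At its tail let the second row of (13) be a source and the third a conveyance, and at its head reverse these roles. Every variable then has at most one source and one conveyance. Any that is missing can be supplied by a private row $x\le1$. ∎

The same proof excludes randomized algorithms unless NP ⊆ BPP.

## 6 Classical transportation problems

In this section each variable appears in one supply row and one demand row, with coefficients one. Theorem 2 gives a plan of cost $O(z_{LP}/\varepsilon)$ that meets every demand and uses at most $1+\varepsilon$ times every supply, for arbitrary costs of our type and arbitrary arc capacities. We first show that no other one row cuts improve the order of this bound.

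**Proposition 2** *For every positive integer $n<1/\varepsilon$ there is a fixed charge transportation problem in which every $\varepsilon$-feasible plan costs at least one, while the intersection of the convex hulls of all one row relaxations contains a point of cost $1/n$.*

**PROOF.** There are two sinks, with demands $n$ and $1$. There are $n$ small sources of supply one that can serve either sink at no cost. A large source of supply $n$ can serve the large sink for a fixed charge of one. Since $(1+\varepsilon)n<n+1$, every $\varepsilon$-feasible plan pays this charge.

For each row we give a distribution on its feasible points.

- The large source ships $n$ with probability $1/n$, and nothing otherwise.
- The large sink is served by the large source with probability $1/n$, and by all the small sources otherwise.
- A small source serves the small sink with probability $1/n$, and the large sink otherwise.
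- The small sink is served by a uniformly chosen small source.

The flow on each arc has the same distribution in its two rows. The resulting weights $\lambda$ therefore lie in every one row hull, and their cost is $1/n$. ∎

For general algorithms we use a theorem of Minzer and Zheng [14]. A *projection game* is defined like a unique game, except that the graph is bipartite, the edges have weights $p_e$ summing to one, and the maps $\pi_e$ need not be bijections. For every $\delta>0$ there are arbitrarily large $q$ for which it is NP-hard to distinguish games with at most $q$ labels per vertex and value at least $1/2$ from those with value at most $q^{\delta-1}$.

**Theorem 4** *For every $\delta>0$ there are arbitrarily small $\varepsilon>0$ for which it is NP-hard to achieve ratio $\varepsilon^{-1/2+\delta}$ for transportation problems with pure fixed charges.*

**PROOF.** Given a projection game, let $p_u$ be the total weight of the edges at vertex $u$. Below, $e=(u,v)$ is an edge, $a$ is a label of $u$ and $b$ is a label of $v$. The sinks are $A_{u,a}$, $C_{e,a}$, $V_v$ and $Z$, with demands $p_u$, $p_e$, $p_v$ and $1/2$. The sources and routes are as follows, and routes with no stated charge are free.

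| Source | Supply | Sinks that it can serve |
|---|---|---|
| $U_u$ | $p_u$ | each $A_{u,a}$, at fixed charge $p_u$ |
| $P_{e,a}$ | $p_e$ | $A_{u,a}$ and $C_{e,a}$ |
| $B_{v,b}$ | total demand of the $C_{e,a}$ with $e$ at $v$ and $\pi_e(a)=b$ | these sinks, and $V_v$ at fixed charge $p_v$ |
| $R_v$ | $p_v$ | $V_v$ and $Z$ |

The total supply is at most $4q$. Let $\varepsilon=1/(32q)$ and $t=(q^{1-\delta}/8)^{1/2}$.

Suppose that a labeling has value at least $1/2$. Start by serving the sinks $A$, $C$ and $V$ from the sources $P$, $B$ and $R$ respectively. For each satisfied edge with labels $a$ and $b$, shift $p_e$ units along the alternating path $U_u,A_{u,a},P_{e,a},C_{e,a},B_{v,b},V_v,R_v,Z$. The result is feasible and costs at most two.

Suppose now that the value is at most $q^{\delta-1}$ and that an $\varepsilon$-feasible plan costs at most $t/8$. Call a vertex *large* if the plan pays the charges of more than $t$ of its labels. The large vertices have total weight at most $1/8$. Call a label *active* if its charge is paid and its vertex is not large. Choosing a random active label at each vertex shows that the sources $P_{e,a}$ with both $a$ and $\pi_e(a)$ active have total supply at most $t^2q^{\delta-1}=1/8$.

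Consider $Z$, the sinks $V_v$ with $v$ not large, the sinks $C_{e,a}$ with $\pi_e(a)$ active, and the sinks $A_{u,a}$ with $a$ not active. They receive flow only from

- the sources $R_v$, whose total supply is one;
- the sources $B_{v,b}$ with $b$ active, whose supply equals the demand of the chosen sinks $C$;
- the sources $P_{e,a}$ with $a$ not active, whose supply equals the demand of the chosen sinks $A$;
- the sources $U_u$ with $u$ large, and the sources $P_{e,a}$ with both labels active.

The demand of the chosen sinks exceeds the supply of these sources by at least $1/2-1/8-1/8=1/4$. The tolerance adds at most $4q\varepsilon=1/8$, a contradiction. So ratio $t/16$ is NP-hard, and $t/16\ge\varepsilon^{-1/2+\delta}$ for large $q$. ∎

## 7 Conclusions

For nonnegative, nondecreasing, lower semicontinuous piecewise linear costs under packing and covering rows, the best polynomial time ratio with tolerance $\varepsilon$ is $\Theta(\alpha(k,\varepsilon))$ for every $k\ge3$, unless NP ⊆ BPP. It is attained by the *SOS2* model of [21] with one family of one row cuts, and it does not depend on the number of variables, rows or segments. These are worst case statements with large constants, and they do not predict the value of other cuts on particular instances.

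We have not closed the case $k=2$. For classical transportation problems one row cuts give exactly the order $1/\varepsilon$, while Theorem 4 only excludes exponents below $1/2$. It remains open whether cuts that combine several rows can give a better exponent there.
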